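# Hardness of Ambiguity Function Shaping for Continuous and M-ary Phase Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study the complexity of designing a phase-only radar code of length $N$ whose ambiguity function is small on a given set of range-Doppler bins. Aubry, De Maio, Jiang, and Zhang proved NP-hardness for a larger class of complex quartic programs. We prove inapproximability for the radar problem itself, with weights in $\{0,1\}$ on an $N\times N$ grid. For every fixed $M\ge2$ and $\epsilon>0$, it is NP-hard to tell whether an $M$-ary code cancels the interference exactly or every unimodular code leaves an interference power of at least $N^{2-\epsilon}$. For such weights and grids, the exponent 2 cannot be increased when $M$ is a prime power, unless P = NP. We also show that exact cancellation is NP-complete for each fixed $M$, and complete for the existential theory of the reals when the phases are continuous.**

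***Index Terms*—Cognitive radar, ambiguity function, phase codes, hardness of approximation, existential theory of the reals.**

## I. Introduction

A radar that knows where its interference lies in the range-Doppler plane can reject it by transmitting a code whose ambiguity function is small there. Aubry, De Maio, Jiang, and Zhang [1] cast this task as the minimization of a complex quartic function over codes with continuous or $M$-ary phases. Their model and its variants have since been treated by majorization-minimization [2], gradient methods [3], and cyclic optimization [4]. The underlying tensor theory was developed in [5], and approximation algorithms for general conjugate forms were given in [6].

The reason for accepting suboptimal codes is [1, Theorem 3.1]: minimizing a general real-valued conjugate quartic form under these constraints is NP-hard. Its proof starts from complex quadratic programming [7] and produces the monomials $\bar s(l)^2s(h)^2$, $l\ne h$. These never occur in the radar objective. The theorem therefore does not settle the complexity of the radar problem, and it gives no bound on approximation. Recently, Cruz-Santos [8] studied the complexity of low autocorrelation sequence design, including variants where the input groups or selects correlation terms and zero energy may be attainable. That setting is binary and has no Doppler dimension.

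In this work, we strengthen [1, Theorem 3.1] in three respects.

- Hardness holds for the radar objective with equal weights on the interfering bins, for continuous phases and for every fixed $M\ge2$.
- Hardness of exact optimization is replaced by a gap between $0$ and $N^{2-\epsilon}$. For equal weights, an $N\times N$ grid, and prime power $M$, an algorithm matches the exponent.
- For continuous phases, exact cancellation is complete for $\exists\mathbb R$, the class of problems that reduce in polynomial time to the solvability of real polynomial equations and inequalities. This class contains NP.

To the best of our knowledge, the gap theorem, its sharpness, and the $\exists\mathbb R$-completeness are new. They are worst-case results, and the bin sets that we construct are scattered rather than rectangular.

The difficulty is that an instance can only select bins, and each bin constrains a complete correlation sum. We first select bins that force the code to be constant near its ends, apart from a few isolated marker entries. Correlation with a marker then reads single entries of the code, and this lets us impose an arbitrary linear system. Several ingredients are classical. Forcing structure through coincident prefixes and suffixes is in the spirit of Fine and Wilf [9], and roots of unity of coprime orders were used in hardness proofs by Plaisted [10]. The source problems of our reductions come from [11] and [12].

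Section II recalls the design problem. Section III states the results, and Section IV draws their consequences for design algorithms. Section V lists open questions. The main proofs are in the Appendix.

### A. Notation

Vectors and matrices are in boldface, and vector entries are indexed from 0. We write $j=\sqrt{-1}$, $\bar x$ for the conjugate of $x$, $\mathbb T$ for the unit circle, and $\mathbf 1_n$ for the all-ones vector of length $n$. Intervals of indices contain integers only. For $M\ge2$, we put $\varpi=e^{j2\pi/M}$ and $\Psi_M=\{1,\varpi,\ldots,\varpi^{M-1}\}$. The number of divisors of $N$ is $\operatorname{div}(N)=N^{o(1)}$. The optimal value of a problem P is $v(\mathrm P)$.

## II. System Model & Problem Formulation

For a code $\boldsymbol s\in\mathbb T^N$, a lag $0\le r<N$, and $z\in\mathbb T$, let

$$\chi_{\boldsymbol s}(r,z)=\sum_{n=0}^{N-r-1}s(n)\,\bar s(n+r)\,z^n. \tag{1}$$

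In [1], the Doppler axis is sampled at $\nu_h=-\frac12+\frac h{N_\nu}$, $0\le h<N_\nu$. Given an interference map $p_{(r,h)}\ge0$, the interference power after matched filtering is

$$\phi(\boldsymbol s)=\sum_{r=0}^{N-1}\sum_{h=0}^{N_\nu-1}p_{(r,h)}\,\big|\chi_{\boldsymbol s}(r,e^{j2\pi\nu_h})\big|^2 .$$

With $\Omega_\infty=\mathbb T^N$ and $\Omega_M=\Psi_M^N$, the design problems are

$$\mathrm P^\infty:\ \min_{\boldsymbol s\in\Omega_\infty}\phi(\boldsymbol s),\qquad \mathrm P^M:\ \min_{\boldsymbol s\in\Omega_M}\phi(\boldsymbol s).$$

We take $N_\nu$ even throughout, so that the numbers $e^{j2\pi\nu_h}$ are the $N_\nu$-th roots of unity. We consider only the homogeneous scenario $p_{(r,h)}\in\{0,1\}$, which is also the one used in the experiments of [1]. The map is then a set $Z$ of bins $(r,z)$, called a *mask*, and

$$\phi(\boldsymbol s)=\phi_Z(\boldsymbol s)=\sum_{(r,z)\in Z}|\chi_{\boldsymbol s}(r,z)|^2 .$$

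A code *nulls* $Z$ if $\phi_Z(\boldsymbol s)=0$. The input is the full $N\times N_\nu$ table, so none of our results relies on large numbers or on a succinct encoding.

## III. Complexity Issues

The following is our main result.

**Theorem 3.1:** Fix $M\ge2$ and $\epsilon>0$. Given a mask $Z$ with $N_\nu=N$ and $|Z|\le N^{1+\epsilon}$, it is NP-hard to distinguish between two cases:

- some code with entries in $\{1,\varpi\}$ nulls $Z$;
- every $\boldsymbol s\in\Omega_\infty$ has $\phi_Z(\boldsymbol s)\ge N^{2-\epsilon}$.

*Proof:* See Appendix C. ∎

Since $\{1,\varpi\}^N\subseteq\Omega_M\subseteq\Omega_\infty$, the theorem applies to both $\mathrm P^M$ and $\mathrm P^\infty$. These are special cases of the quartic programs of [1], so [1, Theorem 3.1] follows. The next result gives the matching upper bound.

**Theorem 3.2:** Fix a prime power $M$. There is a deterministic polynomial-time algorithm which, given a mask with $N_\nu=N$ and $v(\mathrm P^M)=0$, returns $\boldsymbol s\in\Omega_M$ with

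$$\phi(\boldsymbol s)\le MN^2\operatorname{div}(N)=N^{2+o(1)}.$$

In particular, for such $M$, the two cases of Theorem 3.1 can be distinguished in polynomial time if $N^{2-\epsilon}$ is replaced by $N^{2+\epsilon}$.

*Proof:* See Appendix D. ∎

We can also classify exact cancellation.

**Theorem 3.3:** For masks with $N_\nu=N$:

1. deciding whether $v(\mathrm P^M)=0$ is NP-complete for every fixed $M\ge2$;
2. deciding whether $v(\mathrm P^\infty)=0$ is $\exists\mathbb R$-complete.

For every fixed $\epsilon>0$, both statements also hold for masks with $N_\nu\le N$ in which all lags are at most $N^\epsilon$.

*Proof:* See Appendix E. ∎

The hardness results rest on one construction. For an integer matrix $\boldsymbol A$ with $d+1$ columns and entries written in unary, consider the system

$$\boldsymbol A(\boldsymbol x-\mathbf 1)=\boldsymbol 0,\qquad \boldsymbol x=(x_0,\ldots,x_d)\in\mathbb T^{d+1},\quad x_0=\varpi. \tag{2}$$

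Let $\delta(\boldsymbol A)$ be the minimum of $\|\boldsymbol A(\boldsymbol x-\mathbf 1)\|_\infty$ over all $\boldsymbol x\in\mathbb T^{d+1}$ with $x_0=\varpi$.

**Proposition 3.4:** Fix $M\ge2$. From $\boldsymbol A$ one can compute in polynomial time an even length $N$ and a mask $Z$ with $N_\nu=N$, all of whose bins have $r\ge1$ and $z\ne1$, such that:

1. if $\boldsymbol x$ solves (2), then a code with entries in $\{1,x_0,\ldots,x_d\}$ nulls $Z$;
2. every $\boldsymbol s\in\Omega_\infty$ satisfies $\delta(\boldsymbol A)\le N^C\phi_Z(\boldsymbol s)^{1/4}$, where $C$ depends only on $M$.

*Proof:* See Appendix B. ∎

## IV. Performance Limits

The conclusion of [1] asks for an algorithm with a worst-case guarantee. Theorem 3.1 restricts the guarantees that are possible. Define

$$\mathrm{SIR}=\frac{N^2}{\phi(\boldsymbol s)},\qquad \mathrm{SINR}=\frac{N^2}{\phi(\boldsymbol s)+N},$$

the signal to interference ratio and the signal to interference plus noise ratio for unit target and noise powers.

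**Corollary 4.1:** Fix $0<\epsilon<1$ and $M\in\{2,3,\ldots\}\cup\{\infty\}$. Unless P = NP, no polynomial-time algorithm returns a code with $\mathrm{SIR}\ge N^\epsilon$ for every mask with $N_\nu=N$ and $v(\mathrm P^M)=0$. Under the same assumption, $\mathrm P^M$ admits no finite polynomial-time approximation ratio, and the maximum SINR cannot be approximated in polynomial time within a factor $N^{1-\epsilon}$.

*Proof:* Apply Theorem 3.1 with $\epsilon/2$, using the binary alphabet if $M=\infty$. Run the supposed algorithm for its allotted time, and evaluate $\phi$ at its output to within 1. In the first case it returns a code with $\phi\le N^{2-\epsilon}$. In the second case every code has $\phi\ge N^{2-\epsilon/2}$. This separates the cases for large $N$. The other claims follow because, in the first case, the optimal $\phi$ is 0 and the optimal SINR is $N$. ∎

On the masks of Theorem 3.1, a uniformly random code has $\mathbb E[\phi]\le N|Z|\le N^{2+\epsilon}$ (see Appendix D). Thus no efficient method can always improve on this bound by a factor $N^{3\epsilon}$, even when exact cancellation is possible, unless P = NP. This does not conflict with ratios measured relative to the range of the objective, which are among those considered in [6].

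## V. Conclusion

We have shown that the shaping problem of [1] is hard to approximate for continuous and $M$-ary phases, even with equal weights, and we have classified exact cancellation. Two questions remain open. The first is whether the gap exponent on the $N\times N$ grid can exceed 2 for continuous phases or for $M$ not a prime power. The second concerns masks made of a few rectangles, or confined to zero Doppler, to which our construction does not apply.

## Appendix

### A. Borders and Polyphase Components

For $1\le\ell<N$, define

$$B(\ell)=\{(N-\ell,z):z^\ell=1,\ z\ne1\}.$$

**Lemma A.1:** Let $\boldsymbol s\in\mathbb T^N$, and let $\boldsymbol b$ consist of its first $\ell$ entries.

1. If the last $\ell$ entries equal $\theta\boldsymbol b$ with $\theta\in\mathbb T$, then $\boldsymbol s$ nulls $B(\ell)$ and $\chi_{\boldsymbol s}(N-\ell+r,z)=\bar\theta\chi_{\boldsymbol b}(r,z)$ for $0\le r<\ell$ and $z\in\mathbb T$.
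2. If $|\chi_{\boldsymbol s}|\le\rho$ on $B(\ell)$, then there is $\theta\in\mathbb T$ with $|s(N-\ell+n)-\theta b(n)|\le2\rho$ for $n<\ell$. Hence the identity in part 1 holds up to an error of $2\ell\rho$.

*Proof:* Part 1 follows from (1). For part 2, put $u(n)=s(n)\bar s(N-\ell+n)$ for $n<\ell$, and let $u_*$ be its mean. Parseval's identity gives $\sum_n|u(n)-u_*|^2\le\rho^2$. So $|u(n)-u(0)|\le2\rho$, and we take $\theta=\bar u(0)$. ∎

If $D$ divides $N$, the *components* of $\boldsymbol s$ modulo $D$ are the codes $s_c(n)=s(c+Dn)$, $0\le c<D$, each of length $N/D$.

**Lemma A.2:** For $0\le t<N/D$ and $z,\zeta\in\mathbb T$,

$$\chi_{\boldsymbol s}(Dt,z)=\sum_{c<D}z^c\chi_{\boldsymbol s_c}(t,z^D),\qquad \sum_{z^D=\zeta}|\chi_{\boldsymbol s}(Dt,z)|^2=D\sum_{c<D}|\chi_{\boldsymbol s_c}(t,\zeta)|^2 .$$

*Proof:* Group the terms of (1) by their residue modulo $D$, and then apply Parseval's identity. ∎

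We also use two direct consequences of (1). First, multiplying $s(n)$ by $\alpha\tau^n$, with $\alpha,\tau\in\mathbb T$, does not change $|\chi_{\boldsymbol s}|$. Second, the reversal $\tilde{\boldsymbol a}$ of a code $\boldsymbol a$ of length $L$ satisfies

$$\chi_{\tilde{\boldsymbol a}}(t,\zeta)=\zeta^{L-1-t}\,\overline{\chi_{\boldsymbol a}(t,\zeta)}. \tag{3}$$

### B. Proof of Proposition 3.4

We first allow a Doppler grid of polynomial size. Part 6 makes the grid square.

#### 1) Encoding the Linear System

Put $y_i=x_i-1$, and write each nonzero row of $\boldsymbol A\boldsymbol y=\boldsymbol 0$ as a sum of terms $\pm y_i$, with repetitions. Append the equation $y_0-y_0=0$, and then append the negative of every equation. Let $O$ be the set of all occurrences of variables, let $S=|O|$, and let $\sigma(o)$ be the sign of $o\in O$.

Each variable has equally many positive and negative occurrences. Arrange them in a cycle with alternating signs, and define three partitions of $O$:

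- $\Pi_1$ groups the occurrences by equation;
- $\Pi_2$ pairs each positive occurrence with its successor;
- $\Pi_3$ pairs each positive occurrence with its predecessor.

Suppose that complex values are assigned to the occurrences. A solution of $\boldsymbol A\boldsymbol y=\boldsymbol 0$ makes the signed sum over every block zero. Conversely, suppose that all these sums have modulus at most $\rho$. Then values belonging to one variable differ by at most $S\rho$. Choosing any one of them for each variable gives

$$\|\boldsymbol A\boldsymbol y\|_\infty\le(S^2+1)\rho. \tag{4}$$

Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the least powers of $5,7,11$, respectively, that are at least $S$. Put

$$\Lambda=2\Lambda_1\Lambda_2\Lambda_3,\qquad w=2\Lambda(S+1).$$

Let $\mu$ be the least integer with $\mu\ge w+M$ and $\Lambda\mid3\mu+1$, and put $\lambda=3\mu+1$. Note that $\mu$ is odd.

Fix a negative occurrence $o_0$ of $y_0$. Label the blocks of $\Pi_i$ by distinct residues modulo $\Lambda_i$, giving the block of $o_0$ the residue of $\mu$. Put $\pi(o_0)=\mu$. By the Chinese remainder theorem, the other occurrences can be given distinct positions $\pi(o)\in[\lambda,\lambda+\Lambda S)$ so that, for every $o\in O$,

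- $(-1)^{\pi(o)}=\sigma(o)$;
- $\pi(o)\bmod\Lambda_i$ is the label of the block of $\Pi_i$ containing $o$, for $i=1,2,3$.

Let $Q=\pi(O\setminus\{o_0\})$. If $\boldsymbol\eta$ is supported on $Q\cup\{\mu\}$, then

$$\sum_{\zeta^{\Lambda_i}=-1}\Big|\sum_n\eta(n)\zeta^n\Big|^2=\Lambda_i\sum_{F\in\Pi_i}\Big|\sum_{o\in F}\sigma(o)\,\eta(\pi(o))\Big|^2. \tag{5}$$

This is Parseval's identity, because $-\zeta$ ranges over the $\Lambda_i$-th roots of unity.

#### 2) The Mask

Set

$$k=M(2M-1),\quad D=6k,\quad L=2\lambda+w,\quad N=DL,$$

$$m=2k\lambda,\quad q=m+k,\quad \ell_1=2m+k,\quad \ell_2=3m+2k,$$

$$G=\frac{\ell_1}{2M-1}=M(4\lambda+1),\quad r_0=5k-\frac{6k}M,\quad z_0=e^{j2\pi/D}.$$

Then $G>k$, $k\le r_0\le m$, and $N\ge2\ell_2$. Moreover,

$$m=D\mu+2k,\qquad m+q=2D\mu+5k,\qquad \ell_2=D\lambda+2k. \tag{6}$$

The mask $Z$ is the union of

$$\begin{aligned}
Z_1&=B(\ell_2)\cup B(\ell_1)\cup B(m-1),\\
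Z_2&=\{(N-\ell_1+(M-1)G,\ z):z^G=\varpi\},\\
Z_3&=\{(N-\ell_1+r_0,\ z_0)\},\\
Z_4&=\{(Dt,z):z^{3k}=-1,\ 2\mu<t\le\lambda,\ \mu+t\notin Q\},\\
Z_5&=\{(N/2,z):z^{D\Lambda_i}=-1\text{ for some }i\in\{1,2,3\}\}.
\end{aligned}$$

The sets $Z_1,Z_2,Z_3$ create the markers, $Z_4$ fixes the unused entries, and $Z_5$ imposes the linear system. All bins have $r\ge1$, $z\ne1$, and $z^K=1$, where $K=\ell_1\ell_2(m-1)MGD\Lambda$. Both $N$ and $K$ are polynomial in $S$.

#### 3) Three Computations

*(a) The bins $Z_2$.* Consider $\boldsymbol b_0=(\mathbf 1_m,\boldsymbol f,\gamma\mathbf 1_m)$, with $\boldsymbol f\in\mathbb T^k$ and $\gamma\in\mathbb T$. Its length is $(2M-1)G$. Since $G>k$, the block $\boldsymbol f$ lies strictly inside the central $G$ positions. Each component modulo $G$ therefore has the form

$$\boldsymbol c=(\mathbf 1_{M-1},\ g,\ \gamma\mathbf 1_{M-1}),$$

where $g$ is $1$, $\gamma$, or an entry of $\boldsymbol f$. The value $g=1$ occurs, and so does every entry of $\boldsymbol f$. From $\sum_{n=1}^{M-2}\varpi^n=-1-\bar\varpi$ we get

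$$\chi_{\boldsymbol c}(M-1,\varpi)=\bar g+\bar\gamma(g\bar\varpi-1-\bar\varpi)=\begin{cases}1-\bar\gamma&\text{if }g=1,\\(g-1)(\bar\varpi-\bar g)&\text{if }\gamma=1.\end{cases} \tag{7}$$

*(b) The bin $Z_3$.* Put $\xi=z_0^k=e^{j\pi/3}$. Then

$$z_0^m=\xi^2,\qquad z_0^{-r_0}=\xi\varpi,\qquad z_0^{\ell_1-r_0}=\varpi.$$

For $\boldsymbol b_0=\mathbf 1_{\ell_1}$ this gives

$$|\chi_{\boldsymbol b_0}(r_0,z_0)|=\frac{|1-\varpi|}{|1-z_0|}\ge\frac{|1-\varpi|}2. \tag{8}$$

Now take $\boldsymbol b_0=(\mathbf 1_m,\varpi\mathbf 1_k,\mathbf 1_m)$. The product $b_0(n)\bar b_0(n+r_0)$ equals $\varpi$ on $[m,m+k)$, equals $\bar\varpi$ on $[m-r_0,m-r_0+k)$, and equals 1 elsewhere. Since $\xi(1-\xi)=1$,

$$\begin{aligned}(1-z_0)\chi_{\boldsymbol b_0}(r_0,z_0)&=1-\varpi+(1-\xi)\xi^2\big[(\varpi-1)+(\bar\varpi-1)\xi\varpi\big]\\&=(1-\varpi)\big[1-\xi^2(1-\xi)^2\big]=0.\end{aligned} \tag{9}$$

*(c) The bins $Z_4$ and $Z_5$.* For $z^{3k}=-1$ and components taken modulo $D$, Lemma A.2 gives

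$$\chi_{\boldsymbol s}(Dt,z)=\sum_{c<3k}z^c\big[\chi_{\boldsymbol s_c}(t,1)-\chi_{\boldsymbol s_{c+3k}}(t,1)\big]. \tag{10}$$

Fix $\theta\in\mathbb T$, and let $\beta(n)=1$ for $n<\lambda$ and $\beta(n)=\theta$ for $\lambda\le n<L$. Put $I=[\lambda,\lambda+w)$. Consider two codes of length $L$ of the form

$$\boldsymbol a=\boldsymbol\beta+\boldsymbol\eta,\quad \operatorname{supp}\boldsymbol\eta\subseteq\{\mu\}\cup I,\qquad \boldsymbol a'=\boldsymbol\beta+\boldsymbol\eta',\quad \operatorname{supp}\boldsymbol\eta'\subseteq\{2\mu\}\cup I. \tag{11}$$

Let $2\mu<t\le\lambda$. As $w\le\mu$, the following hold:

- for every $n\in\{\mu,2\mu\}\cup I$, we have $\lambda\le n+t<L$;
- among these $n$, only $n=\mu$ can have $n+t\in I$;
- for $n\in I$ we have $0\le n-t<\lambda$, whereas $2\mu-t<0$.

Expanding (1) therefore yields

$$\chi_{\boldsymbol a}(t,1)-\chi_{\boldsymbol a'}(t,1)=\kappa+\eta(\mu)\,\bar\eta(\mu+t), \tag{12}$$

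where

$$\kappa=\bar\theta\sum_n\big(\eta(n)-\eta'(n)\big)+\sum_{n\in I}\big(\bar\eta(n)-\bar\eta'(n)\big)$$

does not depend on $t$.

Suppose in addition that $\boldsymbol\eta$ vanishes on $[L/2,L)$, and let $\zeta^\Lambda=1$, $\zeta\ne1$. On $[0,L/2)$, the code $\boldsymbol\beta$ consists of two constant pieces, whose lengths $\lambda$ and $w/2$ are multiples of $\Lambda$. Hence

$$\chi_{\boldsymbol a}(L/2,\zeta)=\bar\theta\sum_n\eta(n)\zeta^n. \tag{13}$$

The same statement holds for $\boldsymbol a'$ and $\boldsymbol\eta'$.

#### 4) From a Solution to a Code

Let $\boldsymbol x$ solve (2). In (11), take $\theta=1$, and put $\eta(\pi(o))=x_i-1$ whenever $o$ is an occurrence of $y_i$. With $\mu'=\mu\bmod\Lambda$, put

$$\eta'(2\mu)=\eta(\mu)=\varpi-1,\qquad \eta'(n+\mu')=\eta(n)\quad(n\in Q).$$

All other entries of $\boldsymbol\eta$ and $\boldsymbol\eta'$ are zero. Both supports lie below $\lambda+\Lambda(S+1)=L/2$, and $\kappa=0$.

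By (12), $\chi_{\boldsymbol a}(t,1)=\chi_{\boldsymbol a'}(t,1)$ for every $t$ used in $Z_4$. If $\zeta^{\Lambda_i}=-1$, then (5) and (13) give

$$\chi_{\boldsymbol a}(L/2,\zeta)=0,\qquad \chi_{\boldsymbol a'}(L/2,\zeta)=\zeta^\mu\chi_{\boldsymbol a}(L/2,\zeta)=0.$$

Also $\chi_{\mathbf 1_L}(L/2,\zeta)=0$.

Define $\boldsymbol s$ through its $6k$ components modulo $D$. In six consecutive groups of $k$, let them be

$$\tilde{\boldsymbol a}',\quad \mathbf 1_L,\quad \boldsymbol a,\quad \tilde{\boldsymbol a},\quad \mathbf 1_L,\quad \boldsymbol a'.$$

By (3), (10), and Lemma A.2, this code nulls $Z_4$ and $Z_5$. By (6), its first $\ell_2$ entries are

$$(\mathbf 1_m,\ \varpi\mathbf 1_k,\ \mathbf 1_m,\ \varpi\mathbf 1_k,\ \mathbf 1_m).$$

The code equals its own reversal, so it also ends with this block. By Lemma A.1 it nulls $Z_1$. By Lemmas A.1 and A.2, together with (7) and (9), it nulls $Z_2$ and $Z_3$. This proves assertion 1.

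#### 5) From a Code to a Solution

Let $\boldsymbol s\in\Omega_\infty$ and $\rho=\phi_Z(\boldsymbol s)^{1/2}$. Write $X\approx Y$ if $|X-Y|\le N^{O(1)}\rho$, where the exponent depends only on $M$. We may assume $\rho\le N^{-c_0}$ for any fixed $c_0$. Indeed, otherwise assertion 2 follows from $\delta(\boldsymbol A)\le2S\le N$.

Changing each entry of a unimodular code by at most $\Delta$, within $\mathbb T$, changes each value of $\chi$ by at most $2N\Delta$. Below we replace $\boldsymbol s$ a bounded number of times by a unimodular code that is entrywise $\approx\boldsymbol s$. The property $\chi_{\boldsymbol s}\approx0$ on $Z$ is thus preserved.

*Step 1: the two ends.* Let $\boldsymbol b$ be the first $\ell_2$ entries of $\boldsymbol s$. We apply Lemma A.1 to the three parts of $Z_1$.

From $B(\ell_2)$, the last $\ell_2$ entries are $\approx\theta\boldsymbol b$. Since $\ell_2-\ell_1=q$, the set $B(\ell_1)$ then gives $\gamma\in\mathbb T$ with

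$$b(n+q)\approx\gamma b(n),\qquad n<\ell_1.$$

The last $m-1$ entries of $\boldsymbol s$ are consequently $\approx\theta\gamma^2(b(1),\ldots,b(m-1))$. So $B(m-1)$ gives $\tau\in\mathbb T$ with $b(n+1)\approx\tau b(n)$ for $n<m-1$. Summing at most $N$ errors, we obtain $b(n)\approx b(0)\tau^n$ for $n<m$.

Multiply $s(n)$ by $\bar b(0)\bar\tau^n$, and rename $\theta$ and $\gamma$ accordingly. After a replacement, $\boldsymbol s$ begins with

$$\boldsymbol b=(\mathbf 1_m,\ \boldsymbol f,\ \gamma\mathbf 1_m,\ \gamma\boldsymbol f,\ \gamma^2\mathbf 1_m),\qquad \boldsymbol f\in\mathbb T^k,$$

and ends with $\theta\boldsymbol b$.

*Step 2: the markers.* By $Z_2$ and Lemmas A.1 and A.2, each quantity in (7) is $\approx0$. The case $g=1$ gives $\gamma\approx1$, so we replace $\gamma$ by 1. The second case then gives $f(i)\approx1$ or $f(i)\approx\varpi$ for each $i$. After a replacement at both ends, $\boldsymbol f\in\{1,\varpi\}^k$.

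If $\boldsymbol f=\mathbf 1_k$, then (8) contradicts $\chi_{\boldsymbol s}\approx0$ on $Z_3$, provided $c_0$ is large enough. Hence $f(i_*)=\varpi$ for some $i_*$.

*Step 3: the unused entries.* Take the components $\boldsymbol a=\boldsymbol s_{2k+i_*}$ and $\boldsymbol a'=\boldsymbol s_{5k+i_*}$ modulo $D$. Their entries of index below $\lambda$ come from the initial block $\boldsymbol b$. Their entries of index at least $\lambda+w$ come from the final block $\theta\boldsymbol b$. By (6), the entries of the final block that differ from $\theta$ have positions in $[0,k)\cup[3k,4k)$ modulo $D$, so they belong to neither component. Thus, again by (6), the pair $\boldsymbol a,\boldsymbol a'$ has the form (11), with $\eta(\mu)=\varpi-1$.

By (10) and Parseval's identity, the quantity (12) is $\approx0$ for every $t$ used in $Z_4$. One such value is $t=\lambda$, for which $\mu+t\notin I$. This gives $\kappa\approx0$. For $n\in I\setminus Q$, the value $t=n-\mu$ is also used, and it gives $\eta(n)\approx0$. After a replacement, $\boldsymbol\eta$ is supported on $Q\cup\{\mu\}$.

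*Step 4: the linear system.* By $Z_5$, Lemma A.2, (13), and (5), all signed block sums of the values $\eta(\pi(o))$ are $\approx0$. For each variable $y_i$ that occurs, choose an occurrence $o\ne o_0$ and put

$$x_i=\bar\theta\,a(\pi(o))\in\mathbb T,\qquad\text{so that}\qquad x_i-1=\bar\theta\,\eta(\pi(o)).$$

Set the remaining $x_i$ to 1. By (4), $\boldsymbol A(\boldsymbol x-\mathbf 1)\approx\boldsymbol 0$.

Comparison with the occurrence $o_0$ gives $|x_0-1|\approx|\varpi-1|$. Hence $\Re x_0\approx\Re\varpi$ and $(\Im x_0)^2\approx(\Im\varpi)^2$. So $x_0$ is within $N^{O(1)}\rho^{1/2}$ of $\varpi$ or of $\bar\varpi$. In the latter case conjugate $\boldsymbol x$, which preserves the size of the residual because $\boldsymbol A$ is real. Replacing $x_0$ by $\varpi$ now gives $\delta(\boldsymbol A)\le N^{O(1)}\rho^{1/2}$. This proves assertion 2.

#### 6) A Square Grid

For any length $N'\ge2N$, define the *padded mask*

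$$Z'=\{(N'-N,z):z^N=1,\ z\ne1\}\cup\{(N'-N+r,z):(r,z)\in Z\}. \tag{14}$$

By Lemma A.1, if $\boldsymbol s$ nulls $Z$, then $(\boldsymbol s,\mathbf 1_{N'-2N},\boldsymbol s)$ nulls $Z'$. Conversely, if $|\chi_{\boldsymbol s'}|\le\rho$ on $Z'$, then the first $N$ entries of $\boldsymbol s'$ form a code with $|\chi|\le(2N+1)\rho$ on $Z$.

Take $N'=2KN$. Every $z$ used in $Z'$ is then an $N'$-th root of unity different from 1. Since $|Z|\le KN\le N'$, both assertions carry over, with a larger $C$. ∎

### C. Proof of Theorem 3.1

We reduce from positive one-in-three satisfiability, which is NP-complete [11]. An instance has $e\ge3$ Boolean variables and a list of triples of distinct variables. The question is whether some assignment makes exactly one variable true in each triple.

Introduce unknowns $x_i,x_i'$ for $1\le i\le e$, with the equations

$$(x_i-1)+(x_i'-1)=x_0-1. \tag{15}$$

For each triple $\{a,b,c\}$, add

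$$(x_a-1)+(x_b-1)+(x_c-1)=x_0-1. \tag{16}$$

This is a system of the form (2). A satisfying assignment gives a solution over $\{1,\varpi\}$: take $(x_i,x_i')=(\varpi,1)$ for true variables and $(1,\varpi)$ for false ones.

We claim that an unsatisfiable instance has $\delta(\boldsymbol A)\ge c_M(e+1)^{-3}$ for some constant $c_M>0$. Suppose that $x_0=\varpi$ and that (15) and (16) hold with error at most $\delta\le1$.

*Case $M\ge3$.* Put $u=x_i+x_i'$ and $u_0=1+\varpi\ne0$. Then $|u-u_0|\le\delta$, $u=x_ix_i'\bar u$, and $u_0=\varpi\bar u_0$. It follows that $|x_ix_i'-\varpi|\le2\delta/|u_0|$. Since $x_i^2-ux_i+x_ix_i'=0$, we get

$$|(x_i-1)(x_i-\varpi)|\le\delta+2\delta/|u_0|.$$

So $x_i$ is within $O(\delta)$ of $1$ or of $\varpi$. Declare variable $i$ true if $x_i$ is closer to $\varpi$. If a triple has $t$ true variables, then (16) gives $|t-1|\,|\varpi-1|=O(\delta)$. For $\delta$ below a constant depending on $M$, the assignment is satisfying.

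*Case $M=2$.* Equation (16) gives $|x_a+x_b+x_c-1|\le\delta$. For numbers of modulus one,

$$(x_a+x_b)(x_b+x_c)(x_c+x_a)=x_ax_bx_c\big(|x_a+x_b+x_c|^2-1\big).$$

The right side has modulus at most $3\delta$. After reordering the triple, we therefore have

$$|x_a+x_b|\le(3\delta)^{1/3},\qquad |x_c-1|\le\delta+(3\delta)^{1/3}\le3\delta^{1/3}.$$

For a fixed $x\in\mathbb T$, the points $\alpha\in\mathbb T$ with $|\Re(\alpha x)|<1/(e+1)$ form less than a fraction $1/(e+1)$ of the circle. So some $\alpha$ satisfies $|\Re(\alpha x)|\ge1/(e+1)$ for all $x\in\{1,x_1,\ldots,x_e\}$. Replacing $\alpha$ by $-\alpha$ if needed, assume $\Re\alpha>0$.

Declare variable $i$ true if $\Re(\alpha x_i)<0$. If $3\delta^{1/3}<2/(e+1)$, then $c$ is false and exactly one of $a,b$ is true. The assignment is then satisfying, which proves the claim.

Proposition 3.4 now gives a mask $Z_*$ on a square grid of even size $N_*\ge e$. If the instance is satisfiable, a code over $\{1,\varpi\}$ nulls $Z_*$. Otherwise $\phi_{Z_*}\ge N_*^{-C'}$ on $\mathbb T^{N_*}$, where $C'>0$ depends only on $M$.

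It remains to amplify this gap. Put $N=N_*^{\lceil(C'+2)/\epsilon\rceil}$ and $T=N/N_*$, and let

$$Z=\{(Tr,z):(r,z^T)\in Z_*\}.$$

This mask lies on the grid $N_\nu=N$, and $|Z|=T|Z_*|\le NN_*\le N^{1+\epsilon}$. By Lemma A.2, with components modulo $T$,

$$\phi_Z(\boldsymbol s)=T\sum_{c<T}\phi_{Z_*}(\boldsymbol s_c).$$

In the satisfiable case, take every component equal to a code over $\{1,\varpi\}$ that nulls $Z_*$. In the other case, every unimodular code has

$$\phi_Z(\boldsymbol s)\ge T^2N_*^{-C'}=N^2N_*^{-C'-2}\ge N^{2-\epsilon}.\qquad∎$$

### D. Proof of Theorem 3.2

We use the following standard facts about algebraic integers [13, Chs. 1–2]. Let $\tau\ne1$ be a root of unity. If its order is not a prime power, then $1-\tau$ is a unit. If its order is $p^a$ with $p$ prime, then $(1-\tau)^{p^{a-1}(p-1)}$ is $p$ times a unit.

Let $M=p^b$, and suppose that $\boldsymbol s\in\Omega_M$ nulls $Z$. Fix $(r,z)\in Z$ and put $\ell=N-r$. Every product $s(n)\bar s(n+r)$ is congruent to 1 modulo $1-\varpi$. So $1-\varpi$ divides $\sum_{n<\ell}z^n$, and hence it divides $1-z^\ell$.

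Since $1-\varpi$ is a nonunit dividing $p$, the order of $z^\ell$ must be $p^a$ for some $a\ge0$. If $a>b$, raising the divisibility relation to the power $p^{a-1}(p-1)$ shows that $p^{p^{a-b}}$ divides $p$, which is false. Thus $z^{M\ell}=1$. As also $z^N=1$,

$$|Z|\le\sum_{\ell=1}^N\gcd(M\ell,N)\le M\sum_{\ell=1}^N\gcd(\ell,N)\le MN\operatorname{div}(N).$$

Now draw the entries of a code independently and uniformly from $\Psi_M$. Bins of $Z$ with $r=0$ contribute nothing, because $\chi(0,z)$ does not depend on the code and $v(\mathrm P^M)=0$. For $r\ge1$, each off-diagonal term in the expansion of $|\chi(r,z)|^2$ contains its entry of smallest index exactly once, so it has mean zero. Hence $\mathbb E|\chi(r,z)|^2=N-r$ and $\mathbb E[\phi]\le(N-1)|Z|$.

Fix the entries one at a time by the method of conditional expectations. Each conditional expectation is a sum of polynomially many explicit roots of unity, so it can be computed to within $1/(2N)$ in polynomial time. The total loss is at most 1. For nonempty $Z$, the resulting code has

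$$\phi\le N|Z|\le MN^2\operatorname{div}(N).$$

The last assertion follows by running this algorithm and evaluating $\phi$ at its output. ∎

### E. Proof of Theorem 3.3

*Finite alphabets.* Hardness follows from Theorem 3.1. For membership in NP, guess the code. Each $\chi_{\boldsymbol s}(r,z)$ is an integer polynomial evaluated at $e^{j2\pi/(MN_\nu)}$. Its vanishing can be tested in polynomial time by division by the corresponding cyclotomic polynomial.

*Membership in $\exists\mathbb R$.* Introduce complex variables $\omega_0,\ldots,\omega_{N_\nu}$ subject to

$$\omega_0=\omega_{N_\nu}=1,\qquad \omega_{h+1}=\omega_1\omega_h\quad(0\le h<N_\nu),$$

$$\Im\omega_1\ge0,\qquad \Re\omega_h\le\Re\omega_1<1\quad(0<h<N_\nu).$$

These conditions force $\omega_h=e^{j2\pi h/N_\nu}$. Together with $|s(n)|^2=1$ and the equations $\chi_{\boldsymbol s}(r,z)=0$ on $Z$, they form a real polynomial system of polynomial size.

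*Hardness for $\exists\mathbb R$.* M. Schaefer [12] proved that unit-length linkage realizability is $\exists\mathbb R$-complete. This problem asks whether the vertices of a given graph can be mapped to the plane, with coincidences allowed, so that adjacent vertices are at distance 1.

Orient the edges. A realization exists exactly when there are edge vectors $x_i\in\mathbb T$ with $\sum_i\sigma_ix_i=0$ around each fundamental cycle of a spanning forest, where $\sigma_i=\pm1$ records the orientation. Take $M=2$, so that $x_0-1=-2$. Each cycle equation is equivalent to

$$2\sum_i\sigma_i(x_i-1)-\Big(\sum_i\sigma_i\Big)(x_0-1)=0.$$

This is a system of the form (2). By Proposition 3.4, it is solvable if and only if the associated mask has $v(\mathrm P^\infty)=0$.

*Short lags.* Start from a mask given by Proposition 3.4, on a square grid of size $N_*$, for the system just constructed or for (15)–(16). Pad it as in (14) to length $q=2N_*+1$, and call the result $Z'$. Every $(r,z)\in Z'$ has $r<q$, $z^{N_*}=1$, and $z^q=z\ne1$.

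Put $N_\nu=TN_*q$ and $N=N_\nu+q$, where $T=q^{\lceil1/\epsilon\rceil}$. For codes of length $N$, use the mask $Z'\cup B(N-q)$. It lies on the grid of size $N_\nu$, and all its lags are at most $q\le N^\epsilon$.

By Lemma A.1, a code nulls $B(N-q)$ exactly when $s(n+q)=\theta s(n)$ for some fixed $\theta\in\mathbb T$ and all $n<N-q$. In that case $s(n)\bar s(n+r)$ has period $q$. For $(r,z)\in Z'$, the terms of (1) with $n<N_\nu$ sum to zero, because $\sum_{i<TN_*}z^{qi}=0$. The remaining terms sum to $\chi_{\boldsymbol b}(r,z)$, where $\boldsymbol b$ consists of the first $q$ entries.

Therefore a code that nulls the new mask begins with a code that nulls $Z'$. Conversely, the periodic repetition of a code that nulls $Z'$ nulls the new mask. Both directions preserve the alphabet, so both hardness results carry over. ∎
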